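# Compress Then Adjust: The Optimal Cost of Kernel Conditional Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel regression makes it possible to test conditional independence and estimate treatment effects at the root-$n$ rate while adjusting for covariates of any type. However, the adjustment takes $n^2$ kernel evaluations when done exactly and, in the worst case, $n^{3/2}$ with low-rank approximation. We determine how many are needed. Suppose the two nuisance functions have bounded RKHS norm, and let $\mathcal N\le\sqrt n$ be the effective dimension of the kernel at scale $n^{-1/2}$. We introduce Compress Then Adjust (CTA), which reproduces the statistic of an oracle that knows both functions, up to $o_P(n^{-1/2})$, in time $\tilde O(n+\sqrt n\,\mathcal N^{3/2})$. This is near-linear when $\mathcal N\le n^{1/3}$, and it is $\tilde O(n^{5/4})$ for every bounded kernel and covariate distribution. We also prove that this number of kernel evaluations is optimal, up to logarithmic factors, among all adaptive algorithms.

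## 1 Introduction

Domingo-Enrich, Dwivedi, and Mackey (2023) showed that a kernel two-sample test can keep its detection boundary and run in near-linear time if the samples are first compressed. Later work has widened the conditions under which such speed-ups hold (Carrell et al., 2025; Chatalic et al., 2025; Choi et al., 2026). Domingo-Enrich et al. proposed carrying the idea over to independence testing and kernel regression. This paper studies the problem that combines the two: deciding whether two groups still differ *after adjusting for covariates*, and by how much. Here a careless approximation leaves confounding behind, so it costs validity as well as power.

Our first contribution is Compress Then Adjust (CTA). In Sec. 3, we prove that it has the asymptotic level, power, and variance of an oracle procedure. It runs in $\tilde O(n^{5/4})$ time with no condition on dimension, tails, or eigenvalues, and it speeds up automatically to near-linear time when the spectrum is favorable. CTA achieves this without learning either regression function to the $n^{-1/4}$ accuracy that standard theory asks for.

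Our second contribution is a matching barrier. Domingo-Enrich et al. (2023, Prop. 2) bounded the power of particular subsampling tests. In Sec. 4, we bound the power of *every* conditional test that accesses covariates through kernel evaluations, however adaptively. Together, the two results identify the cost of root-$n$ adjustment at each effective dimension, up to logarithms.

## 2 Kernel Conditional Testing

We observe i.i.d. copies $O_1,\dots,O_n$ of $O=(X,W,A,Y)$, where $X$ lies in an arbitrary measurable space, $W\in[0,1]$, and $|A|,|Y|\le1$. The measurable kernel $\mathbf k$ satisfies $\mathbf k(x,x)\le 1$ and has a separable reproducing kernel Hilbert space (RKHS). For a constant $B$, we assume that $\mathbb E[W\mid X]\ge 1/B$ and that the *nuisance functions*
$$a(X)=\frac{\mathbb E[A\mid X]}{\mathbb E[W\mid X]},\qquad b(X)=\frac{\mathbb E[Y\mid X]}{\mathbb E[W\mid X]}$$
satisfy $\|a\|_{\mathbf k},\|b\|_{\mathbf k}\le B$. Write $\langle f,g\rangle_W=\mathbb E[Wf(X)g(X)]$. The target is $\psi=\langle a,b\rangle_W$, a doubly robust functional in the sense of Robins et al. (2008). Its score $\zeta_{f,g}=Ag(X)+Yf(X)-Wf(X)g(X)$ satisfies
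$$\mathbb E\zeta_{f,g}=\psi-\langle f-a,g-b\rangle_W.\tag{1}$$
The *oracle statistic* is the sample mean of $\zeta_*=\zeta_{a,b}$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbb E[\mathbf k(X,\cdot)\otimes\mathbf k(X,\cdot)]$. The *effective dimension* is
$$\mathcal N=\sum_j\log(1+\sqrt n\,\mu_j)\le\sqrt n\operatorname{tr}\Sigma\le\sqrt n.$$
Throughout, $L=\log n$, the notation $\tilde O$ hides fixed powers of $L$, constants $c,C$ depend at most on $B$, and $n$ is sufficiently large.

**Conditional independence tests** With $W=1$, the quantity $\chi=\mathbb E[AY]-\psi$ equals $\mathbb E\operatorname{Cov}(A,Y\mid X)$, which vanishes when $A\perp Y\mid X$. Testing $\chi=0$ is the generalised covariance measure approach of Shah and Peters (2020), who also showed that some assumption on the null is unavoidable. When $A$ is a group label, this is a covariate-adjusted two-sample test. Related kernel tests include those of Zhang et al. (2011) and Strobl et al. (2019).

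**Treatment effects** Let $W$ be a treatment indicator, $A=1$, and $Y$ the outcome multiplied by $W$. Then $a$ is the inverse propensity score and, under unconfoundedness, $\psi$ is the mean outcome under treatment. The oracle statistic is the efficient augmented inverse-probability-weighted mean.

**Exact and low-rank adjustment** The usual analysis bounds the bias in (1) by Cauchy–Schwarz, which calls for $L^2$ errors of order $n^{-1/4}$ (Chernozhukov et al., 2018). Kernel ridge regression attains this with $n^2$ kernel evaluations. Nyström solvers attain it with $\tilde O(\mathcal N)$ landmarks, and hence $\tilde O(n^{3/2})$ evaluations in the worst case (Rudi et al., 2017).

**Query lower bounds** Cesa-Bianchi et al. (2015) and Fernandez et al. (2019) bound the evaluations needed to *fit* a kernel predictor. Such bounds do not transfer to a scalar functional, which can be much easier to estimate than the predictor (Kong and Valiant, 2018).

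## 3 Compress Then Adjust

CTA (Alg. 1) compresses the covariates at several resolutions and fits both nuisances at each one. It then evaluates the coarse fits on many points and the fine fits on few.

> **Algorithm 1: Compress Then Adjust**
>
> Reserve $\lceil n^{4/5}\rceil$ observations; "fresh" means unused members of this pool. Let $\mathbb P_t$ average over the first $t$ of the other $n'$ observations.
>
> **Compress.** For $l=1,\dots,J=\lceil\log_2(L^2\sqrt n)\rceil$, set $\lambda_l=2^{-l}$ and $M_l=\lceil L^2/\lambda_l\rceil$.
> 1. Draw $t$ uniformly from $\{0,\dots,M_l-1\}$ and scan $t$ fresh covariates. Keep $x$ as a landmark with probability equal to the squared distance from $\mathbf k(x,\cdot)$ to the span of the landmarks kept so far at this level.
> 2. Let $r_l$ be the number kept. Let $\varphi_l(x)\in\mathbb R^{r_l}$ be orthonormal coordinates of the projection of $\mathbf k(x,\cdot)$ onto their span.
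> 3. Let $\hat H_l$ be the average of $W\varphi_l\varphi_l^\top+\lambda_lI$ over $M_l$ fresh observations.
>
> **Fit.** Set $r=\max(1,r_1,\dots,r_J)$ and $m=\lceil L^3\sqrt{nr}\rceil$. For each $l$, start at $w=0$ and take $\lceil\log_2n\rceil$ steps
> $$w\leftarrow w+\tfrac12\hat H_l^{-1}\big(\operatorname{avg}[(A-Ww^\top\varphi_l)\varphi_l]-\lambda_lw\big),$$
> each averaging over $m$ fresh observations. Set $\hat a_l=w^\top\varphi_l$. Obtain $\hat b_l$ likewise, using $Y$ and new batches.
>
> **Adjust.** Set $\delta_l=\lambda_l+r/m$, $n_l=\min(n',\lceil L^6n\delta_l\rceil)$, $\zeta_l=\zeta_{\hat a_l,\hat b_l}$, and $\zeta_0=0$. Return
> $$\hat\psi=\sum_{l=1}^J\mathbb P_{n_l}(\zeta_l-\zeta_{l-1}).$$

Since $r\le M_J=\tilde O(\sqrt n)$, only $\tilde O(n^{3/4})$ fresh observations are used, so the pool suffices.

The ingredients have precedents. The landmark rule is randomly pivoted Cholesky (Chen et al., 2025) in rejection-sampling form (Epperly and Moreno, 2023). Undersmoothed fits on separate samples come from double cross-fitting (Newey and Robins, 2018; McClean et al., 2024). The final sum is a multilevel Monte Carlo estimate (Giles, 2008).

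### 3.1 Regression after compression

We prove the next two lemmas in App. A.

**Lemma 1 (Quality of the landmarks).** *Let $\Pi_l$ be the projection onto the level-$l$ landmark span. For every $f$ in the RKHS,*
$$\mathbb E\|f-\Pi_lf\|_{L^2}^2\le\frac{\|f\|_{\mathbf k}^2}{M_l},\qquad\text{and}\qquad \mathbb Er_l\le1+\sum_j\log(1+M_l\mu_j).$$

**Lemma 2 (Quality of the fits).** *Let $\mathcal F$ be generated by the compression stage. On an $\mathcal F$-measurable event of probability at least $1-C/L$, for all $l$ and an independent observation $O$,*
$$\mathbb E[(\zeta_l-\zeta_*)^2(O)\mid\mathcal F]\le C\delta_l,\qquad \mathbb E[\langle\hat a_l-a,\hat b_l-b\rangle_W^2\mid\mathcal F]\le C\Big(\lambda_l^2+\frac r{m^2}\Big).$$

In the worst case, the finest fits use about $\sqrt n$ landmarks and $n^{3/4}$ observations, so their $L^2$ errors are about $n^{-1/8}$. The second bound shows that these errors are nearly orthogonal, which is all that (1) requires.

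### 3.2 Compress Then Adjust

Our first main result, proved in App. B, shows that CTA loses nothing to first order.

**Theorem 1 (Accuracy and runtime of CTA).** *With probability at least $1-C/L$,*
$$\Big|\hat\psi-\frac1n\sum_{i=1}^n\zeta_*(O_i)\Big|\le\frac1{L\sqrt n},$$
*and CTA uses $\tilde O(n+\sqrt n\,\mathcal N^{3/2})$ kernel evaluations and arithmetic operations. The cost is always $\tilde O(n^{5/4})$.*

For $W=1$, let $\hat\chi=\frac1n\sum_iA_iY_i-\hat\psi$. Let $\hat\sigma$ be the standard deviation of $(A-\hat a_J)(Y-\hat b_J)$ under $\mathbb P_{n_J}$. The *CTA test* rejects when $\sqrt n|\hat\chi|>z_{1-\alpha/2}\hat\sigma$.

**Corollary 1 (Level and power of CTA).** *Let $Z\sim N(0,1)$. Uniformly over laws with $\sigma^2=\operatorname{Var}((A-a)(Y-b))$ bounded away from zero,*
$$\Pr[\text{CTA rejects}]=\Pr\big[|Z+\sqrt n\chi/\sigma|>z_{1-\alpha/2}\big]+o(1).$$

| Adjustment | Kernel evaluations | Worst case |
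|---|---|---|
| Exact ridge regression | $n^2$ | $n^2$ |
| Nyström ridge regression | $n\mathcal N$ | $n^{3/2}$ |
| **CTA** (Thm. 1) | $n+\sqrt n\,\mathcal N^{3/2}$ | $n^{5/4}$ |
| **Lower bound** (Thm. 2) | $n+\sqrt n\,\mathcal N^{3/2}$ | $n^{5/4}$ |

**Table 1: Cost of root-$n$ adjustment**, up to logarithmic factors.

**Remark 1 (Adaptivity).** CTA needs neither $B$ nor $\mathcal N$ as input. If $\mu_j=O(j^{-\beta})$ with $\beta>1$, then $\mathcal N=O(n^{1/(2\beta)})$, so the runtime is near-linear for $\beta\ge3/2$.

**Remark 2 (Arithmetic).** The operation count uses $O(r^{5/2})$-time matrix multiplication (Coppersmith and Winograd, 1990). Classical linear algebra adds $\tilde O(\sqrt n\,\mathcal N^2)$ operations and no kernel evaluations.

## 4 Optimality of CTA

A *$T$-query test* sees all of the $(W_i,A_i,Y_i)$ and may request at most $T$ values $\mathbf k(X_i,X_j)$. It may choose each request in light of earlier answers, randomize, and compute without limit.

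Let $\mathbf k$ be the linear kernel on the unit ball of $\ell_2$. Let $\mathcal P(\mathcal N_0)$ contain the laws with $W=1$, $A,Y\in\{\pm1\}$, $\|a\|_{\mathbf k},\|b\|_{\mathbf k}\le1$, $\sigma\ge1/2$, and $\mathcal N\le\mathcal N_0$.

**Theorem 2 (Power upper bound for all adaptive tests).** *There is a universal $C$ such that the following holds for every $\mathcal N_0\in[L,\sqrt n]$. Consider a $T$-query test on $N\le n^{5/4}$ observations with*
$$T\le\big(n+\sqrt n\,\mathcal N_0^{3/2}\big)/L^C.$$
*There are $P_0,P_1\in\mathcal P(\mathcal N_0)$ such that $A\perp Y\mid X$ under $P_0$, $\chi\ge L/\sqrt n$ under $P_1$, and*
$$P_1(\text{reject})\le P_0(\text{reject})+o(1).$$

By Cor. 1, CTA detects these alternatives with power tending to one from $n$ observations. Thm. 2 also bounds the cost of root-$n$ estimation of $\psi$, because thresholding $\hat\chi$ gives a test.

The proof in App. C plants the confounding in a hidden direction $\theta$ of a Gaussian feature vector. It rests on the following proposition, proved in App. D. For even $D$, define
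$$\Lambda=\operatorname{diag}(I_{D/2},2I_{D/2}),\qquad R=\operatorname{diag}(I_{D/2},-\tfrac14I_{D/2}),$$
so that $\operatorname{tr}R=3D/8$ while $\operatorname{tr}(\Lambda R\Lambda)=0$.

**Proposition 1 (Curvature of adaptive tests).** *Let $n^{1/4}\le D\le\sqrt n$, $N\le n^{5/4}$, and $T\ge D^2$. Fix $y_1,\dots,y_N\in[-2,2]$. Draw independent $g_i,p_i\sim N(0,I_D)$ and $z_i\sim N(y_i\theta,I_D)$, and set*
$$K_{ij}=(g_i+p_i)^\top(g_j+p_j)+z_i^\top\Lambda z_j.$$
*Let $F(\theta)$ be the rejection probability of an algorithm that adaptively reads at most $T$ off-diagonal entries of $K$. Then, for $|\theta|\le1$,*
$$|\operatorname{tr}(R\nabla^2F(\theta))|=\tilde O(T/\sqrt D).$$

Informally, adding a multiple of $R$ to the prior covariance of $\theta$ changes the amount of confounding, because $\operatorname{tr}R\neq0$. The condition $\operatorname{tr}(\Lambda R\Lambda)=0$ hides this change from a test that compares all points with a few landmarks. The vectors $g_i+p_i$ mask the points that receive few queries. Controlling a distinguisher through its second derivatives follows Raz and Tal (2019) and Wu (2022). The main work here is to do so for adaptive queries to a Gram matrix, whose entries are dependent.

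## 5 Connections and Conclusions

This paper determined the number of kernel evaluations needed for root-$n$ covariate adjustment. Near-linear time is attainable exactly when the effective dimension is at most about $n^{1/3}$, and about $n^{5/4}$ always suffices.

The lower bound concerns access through kernel evaluations, and it leaves open whether reading coordinates can help for a specific kernel. The CTA test has asymptotic level and targets the conditional covariance, so it does not detect every form of conditional dependence. We have not optimized the logarithmic factors or run experiments.

## References

- Carrell, Gong, Shetty, Dwivedi, Mackey (2025). Low-rank thinning. *ICML*.
- Cesa-Bianchi, Mansour, Shamir (2015). On the complexity of learning with kernels. *COLT*.
- Chatalic, Letizia, Schreuder, Rosasco (2025). A scalable Nyström-based kernel two-sample test with permutations. arXiv:2502.13570.
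- Chen, Epperly, Tropp, Webber (2025). Randomly pivoted Cholesky. *Comm. Pure Appl. Math.*
- Chernozhukov et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics J.*
- Choi, Pandey, Sarkar (2026). Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470.
- Coppersmith, Winograd (1990). Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.*
- Domingo-Enrich, Dwivedi, Mackey (2023). Compress Then Test: Powerful kernel testing in near-linear time. *AISTATS*.
- Epperly, Moreno (2023). Kernel quadrature with randomly pivoted Cholesky. *NeurIPS*.
- Fernandez, Woodruff, Yasuda (2019). Tight kernel query complexity of kernel ridge regression and kernel k-means clustering. *ICML*.
- Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
- Kong, Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
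- McClean, Balakrishnan, Kennedy, Wasserman (2024). Double cross-fit doubly robust estimators: Beyond series regression. Preprint.
- Newey, Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. Preprint.
- Pisier (2012). Grothendieck's theorem, past and present. *Bull. AMS*.
- Raz, Tal (2019). Oracle separation of BQP and PH. *STOC*.
- Robins, Li, Tchetgen, van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
- Rudi, Carratino, Rosasco (2017). FALKON: An optimal large scale kernel method. *NeurIPS*.
- Shah, Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*
- Strobl, Zhang, Visweswaran (2019). Approximate kernel-based conditional independence tests for fast non-parametric causal discovery. *J. Causal Inference*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
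- Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*.
- Wu (2022). A stochastic calculus approach to the oracle separation of BQP and PH. *Theory of Computing*.
- Zhang, Peters, Janzing, Schölkopf (2011). Kernel-based conditional independence test and application in causal discovery. *UAI*.

# Appendix

## A Proofs for Sec. 3.1

### A.1 Proof of Lem. 1: Quality of the landmarks

Let $Q_t$ project onto the orthogonal complement of the landmark span after $t$ proposals. Put $u=Q_t\mathbf k(x,\cdot)$. The next proposal $x$ is kept with probability $\|u\|^2$, in which case $Q_t$ decreases by $u\otimes u/\|u\|^2$. As in Chen et al. (2025), this gives
$$\mathbb E[Q_{t+1}\mid Q_t]=Q_t-Q_t\Sigma Q_t.\tag{2}$$
Taking quadratic forms in $f$ and telescoping yields $\sum_t\mathbb E\|Q_tf\|_{L^2}^2\le\|f\|_{\mathbf k}^2$. The first claim follows because the stopping time is uniform.

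For an eigenvector $e_j$ of $\Sigma$, let $\xi_t=\mathbb E\langle e_j,Q_te_j\rangle$. By (2), the bound $\Sigma\succeq\mu_je_j\otimes e_j$, and Jensen's inequality,
$$\xi_{t+1}\le\xi_t-\mu_j\xi_t^2\le\frac{\xi_t}{1+\mu_j\xi_t}.$$
Hence $\xi_t\le1/(1+t\mu_j)$, and
$$\mathbb Er_l\le\sum_{t<M_l}\mathbb E\operatorname{tr}(Q_t\Sigma)\le\sum_j\sum_{t<M_l}\frac{\mu_j}{1+t\mu_j}\le1+\sum_j\log(1+M_l\mu_j).\qquad\square$$

### A.2 Proof of Lem. 2: Quality of the fits

Drop the index $l$, and let $H=\mathbb E[W\varphi\varphi^\top]+\lambda I$. The required event is that, at every level,
$$\|a-\Pi a\|_{L^2}^2\le\lambda,\qquad\|b-\Pi b\|_{L^2}^2\le\lambda,\qquad\tfrac12H\preceq\hat H\preceq\tfrac32H.$$
By Lem. 1 and Markov's inequality, the first two conditions fail with total probability at most $2JB^2/L^2$.

For the third, we use the matrix Chernoff bound (Tropp, 2012): an average of $M$ i.i.d. positive semidefinite $r\times r$ matrices with mean $I$ and norm at most $U$ has spectrum in $[\frac12,\frac32]$ except with probability $2re^{-cM/U}$. After conjugating by $H^{-1/2}$ we have $U\le2/\lambda$, so the failure probability is $n^{-\omega(1)}$. From now on, condition on $\mathcal F$ and this event.

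**The population fit** Let $w_*=H^{-1}\mathbb E[A\varphi]$. It minimizes $\|w^\top\varphi-a\|_W^2+\lambda|w|^2$. Comparison with $\Pi a$ gives
$$\|w_*^\top\varphi-a\|_W^2\le C\lambda,\qquad|w_*|\le C.$$

**The iterates** Put $v_t=H^{1/2}(w_t-w_*)$ and $G=\frac12H^{1/2}\hat H^{-1}H^{1/2}$, so that $\frac13I\preceq G\preceq I$. Then
$$v_{t+1}=(I-G)v_t+G\eta_t,$$
where $\eta_t$ is $H^{-1/2}$ times the centered batch average of $(A-Ww_t^\top\varphi)\varphi$.

Let $\nu_t=\|\mathbb Ev_tv_t^\top\|$. Since $|\varphi|\le1$, we have $\sup_x\mathbb E(w_t^\top\varphi(x))^2\le C(1+\nu_t/\lambda)$. Also $\mathbb E\varphi\varphi^\top\preceq BH$. Each batch is independent of the past, so
$$\nu_{t+1}\le\frac49\nu_t+\frac Cm\Big(1+\frac{\nu_t}\lambda\Big)\le\frac12\nu_t+\frac Cm,$$
where we used $m\lambda\ge L/2$. As $\nu_0\le C$, the final iterate has $\|\mathbb Evv^\top\|\le C/m$.

**Conclusion** We have shown that $\hat a-a=e_a+\mathcal Jv$ and $\hat b-b=e_b+\mathcal Jv'$. Here $\|e_a\|_W^2,\|e_b\|_W^2\le C\lambda$, and $\mathcal Jv=v^\top H^{-1/2}\varphi$ is a contraction into $L^2_W$. The vectors $v,v'$ are independent, have dimension at most $r$, and have second moments $\preceq CI/m$. Therefore
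$$\mathbb E\langle\hat a-a,\hat b-b\rangle_W^2\le C(\lambda^2+\lambda/m+r/m^2),$$
and $\lambda/m\le\lambda^2$. Moreover, $\mathbb E\|\hat a-a\|_{L^2}^2\le C\delta$ and $\sup_x\mathbb E(\hat a(x)-a(x))^2\le C$, and likewise for $b$. The remaining claim follows from independence and the identity
$$\zeta_{\hat a,\hat b}-\zeta_*=(A-Wa)(\hat b-b)+(Y-Wb)(\hat a-a)-W(\hat a-a)(\hat b-b).\qquad\square$$

## B Proof of Thm. 1: Accuracy and runtime of CTA

**Accuracy** Let $P$ denote expectation over a new observation. By (1),
$$\hat\psi-\mathbb P_{n'}\zeta_*=\sum_{l:\,n_l<n'}(\mathbb P_{n_l}-\mathbb P_{n'})(\zeta_l-\zeta_{l-1})+(\mathbb P_{n'}-P)(\zeta_J-\zeta_*)-\langle\hat a_J-a,\hat b_J-b\rangle_W.$$
Work on the event of Lem. 2, and note that $n_1=n'$ and $\delta_{l-1}\le2\delta_l$. Each summand has root mean square at most $C\sqrt{\delta_l/n_l}\le C/(L^3\sqrt n)$. The last two terms have root mean square at most $C\sqrt{\delta_J/n}$ and $C/(L^2\sqrt n)$, where $\delta_J=\tilde O(n^{-1/4})$. Replacing $\mathbb P_{n'}\zeta_*$ by the full sample mean contributes $Cn^{-3/5}$. The total is $C/(L^2\sqrt n)$, and Chebyshev's inequality gives the claim.

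**Runtime** Scan the proposals in blocks whose length is one more than the current number of landmarks. Forming a block's residual kernel matrix, a Schur complement, takes a constant number of matrix products and inversions. Within the block, process the first half recursively, update the Schur complement of the second half, and then process that half. This costs $O(r)$ evaluations and $O(r^{3/2})$ operations per proposal. Including the factorizations and the matrices $\hat H_l^{-1}$, compression costs $\tilde O(\sqrt n\,r^{3/2})$.

A fitting step multiplies an $m\times r_l$ kernel matrix and precomputed $r_l\times r_l$ matrices by vectors. Fitting therefore costs $\tilde O(mr)=\tilde O(\sqrt n\,r^{3/2})$.

Since $n_l$ is nonincreasing and $r_l\le M_l$, adjustment costs
$$\sum_lO(n_l(1+r_l))=\tilde O\Big(\sum_ln\lambda_lM_l+nr^2/m\Big)=\tilde O(n+\sqrt n\,r^{3/2}).$$
Finally, $r=\tilde O(\sqrt n)$ always. By Lem. 1, $\mathbb Er=\tilde O(1+\mathcal N)$, and Markov's inequality finishes the proof. $\square$

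**Proof of Cor. 1** For $W=1$, we have $AY-\zeta_{f,g}=(A-f)(Y-g)$. By Thm. 1, $\hat\chi$ is the sample mean of the bounded variables $(A-a)(Y-b)$, up to $o_P(n^{-1/2})$. By Lem. 2, together with $\delta_J\to0$ and $n_J\to\infty$, we have $\hat\sigma-\sigma=o_P(1)$. Both statements are uniform, so the Berry–Esseen theorem gives the result. $\square$

## C Proof of Thm. 2: Power upper bound for all adaptive tests

Set $\epsilon=4L/\sqrt n$. Here and in App. D, a quantity is *negligible* if it is $n^{-\omega(1)}$, uniformly in the other parameters.

### C.1 The case $\mathcal N_0<n^{1/3}$

Let $X$ be uniform on $\{\pm1\}$, so that $\mathcal N\le L$, and let
$$\Pr(A,Y\mid X)=\tfrac14\big(1+\eta(A+Y)X+AY/4\big).$$
The choice $\eta=1/2$ gives conditional independence. The choice $\eta=1/2-\epsilon$ gives $\chi=\epsilon-\epsilon^2$.

The labels $(A,Y)$ have the same law in both cases. Given the labels, the $X_i$ are independent, and each has Kullback–Leibler divergence $O(\epsilon^2)$ between the cases. Reveal $X_i$ whenever index $i$ is queried. By the chain rule, the transcripts have divergence $O(T\epsilon^2)$, which is $o(1)$ for $T\le2n/L^3$.

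### C.2 The case $\mathcal N_0\ge n^{1/3}$

Set $D=2\lfloor\mathcal N_0/(512L)\rfloor$. For $t\in[0,1]$, let $\theta_t\sim N(0,\frac\epsilon D(I+tR))$. Except with negligible probability, $\theta_t$ is *typical*, meaning that
$$\big||\theta_t|^2-\epsilon(1+3t/8)\big|\le\epsilon L/\sqrt D.$$

**An ideal experiment** Draw labels $(A,Y)\in\{\pm1\}^2$ with probability proportional to $e^{\gamma AY}$, where $\gamma=11\epsilon/8$. Put $y=A+Y$, and draw $(g,p,z)$ as in Prop. 1. The law of the labels does not involve $\theta$.

Given the labels, Gaussian interpolation yields
$$\frac d{dt}\mathbb EF(\theta_t)=\frac\epsilon{2D}\mathbb E\operatorname{tr}(R\nabla^2F(\theta_t)).$$
The trace is always $O(ND)$, so the event $|\theta_t|>1$ contributes negligibly. Prop. 1, applied with budget $T\vee D^2$, gives
$$|\mathbb EF(\theta_1)-\mathbb EF(\theta_0)|=\tilde O\Big(\frac{T\vee D^2}{\sqrt n\,D^{3/2}}\Big)=o(1)\tag{3}$$
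when the constant in Thm. 2 is large enough. It remains to approximate this experiment by laws in $\mathcal P(\mathcal N_0)$.

**The actual laws** Fix $t\in\{0,1\}$ and a typical $\theta$. Put
$$u=\theta^\top z,\quad\beta=\tfrac38\epsilon(1-t),\quad\phi=\sqrt{8\epsilon}\,(g+p,\Lambda^{1/2}z),\quad\rho=32\epsilon D.$$
Draw $(g,p,z)$ from its ideal marginal, conditioned on $|\phi|^2\le\rho$ and $|u|\le L\sqrt\epsilon$. This removes negligible mass. Draw an independent tag $j$ uniformly from $[n^4]$, and set
$$X=\big(\phi,\sqrt{\rho-|\phi|^2}\,e_j\big),\qquad\Pr(A,Y\mid X)=\tfrac14(1+Au)\big(1+Y(u+\beta A)\big).\tag{4}$$

Then $|X|^2=\rho\le1$ and $\mathcal N\le\sqrt n\rho\le\mathcal N_0$. The nuisances $a=u$ and $b=(1+\beta)u$ are linear in $X$, with norm at most $(1+\beta)|\theta|/\sqrt{8\epsilon}\le1$. Also $\sigma\to1$. Thus the law belongs to $\mathcal P(\mathcal N_0)$.

For $t=1$, we have $A\perp Y\mid X$. For $t=0$, we have $\chi=\beta\,\mathbb E(1-u^2)\ge L/\sqrt n$.

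**Comparison** In the ideal experiment, Bayes' rule gives
$$\Pr(A,Y\mid g,p,z)\propto\exp\big((A+Y)u+(\gamma-|\theta|^2)AY\big),$$
where $|\gamma-|\theta|^2-\beta|\le\epsilon L/\sqrt D$. Both this probability and the one in (4) equal
$$\tfrac14\big(1+(A+Y)u+AY(u^2+\beta)\big)+\tilde O\big(\epsilon^{3/2}+\epsilon/\sqrt D\big).$$
The squared Hellinger distance between the two $N$-sample experiments is therefore $\tilde O(N\epsilon^3+N\epsilon^2/D)=o(1)$.

With probability $1-o(1)$, all tags are distinct. Then $\mathbf k(X_i,X_j)=8\epsilon K_{ij}$ for $i\ne j$, while the diagonal is the constant $\rho$. Hence (3) transfers to the actual laws, averaged over typical $\theta$. Choosing a null law with at least average rejection probability and an alternative with at most average rejection probability proves the theorem. $\square$

## D Proof of Prop. 1: Curvature of adaptive tests

We construct an explicit change of measure for shifting $\theta$, bound its derivatives, and then use the fact that it integrates to one.

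### D.1 Preliminaries

Fix $\theta$ and the algorithm's coins. Let $f\in\{0,1\}$ be its output, $\mathcal G$ the graph of queried pairs, and $\partial i$ the neighborhood of $i$. We use adaptivity only through one property:

(†) Any array that agrees with $K$ on the edges of $\mathcal G$ produces the same graph and output.

Set $\tau=T/D\ge D$, $s=\lfloor D/L^4\rfloor$, and $x_i=g_i+p_i$. Call a vertex *light* if its degree is at most $s$, and *heavy* otherwise. There are at most $2T/s$ heavy vertices. Order the light vertices by decreasing degree, breaking ties by index, and write $j\prec i$ if $j$ is light and comes before $i$. Let $G_V,X_V$ be the matrices with rows $g_i,x_i$ for $i\in V$.

Let $\Omega_0$ be the event that both of the following hold.

1. For every $V$ with $|V|\le s$, the matrix with rows $(g_i,p_i,z_i)_{i\in V}$ has its $3|V|$ singular values in $[0.95,1.05]\sqrt D$.
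2. For all $j,l$, including $j=l$, we have $\|z_j\|_\infty\le L$ and $|z_j^\top\Lambda R\Lambda z_l|\le L\sqrt D$.

Let $\Omega_0'$ be the same event with $0.96$, $1.04$, and $L/2$ in place of $0.95$, $1.05$, and $L$. Its complement is negligible whenever $|\theta|\le2$. For item 1, a standard Gaussian $k\times D$ matrix has singular values in $\sqrt D\pm(\sqrt k+t)$ except with probability $2e^{-t^2/2}$ (Vershynin, 2012, Cor. 5.35). The means contribute $O(\sqrt s)$, and $sL=o(D)$ permits a union bound. Item 2 follows from Gaussian and Bernstein tail bounds, using $\operatorname{tr}(\Lambda R\Lambda)=0$ when $j=l$.

We also use **Grothendieck's theorem** (Pisier, 2012). If a real matrix $Q$ satisfies $|t^\top Qt'|\le\Gamma\|t\|_\infty\|t'\|_\infty$ for real $t,t'$, then there are probability vectors $\nu,\nu'$ with
$$|t^\top Qt'|\le2\Gamma\|t\|_{L^2(\nu)}\|t'\|_{L^2(\nu')}.$$
Consequently, $|\sum_{ij}Q_{ij}u_i^\top v_j|\le2\Gamma\max_i|u_i|\max_j|v_j|$ for real or complex vectors.

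### D.2 Absorbing a perturbation in the mask

Fix a graph and an array $E=(E_{ij})$, indexed by light $i$ and $j\in\partial i$. The *sweep* visits the light vertices in order and replaces $p_i$ by $p_i-\Delta_i$, where
$$\Delta_i=G_{\partial i}^\top\big(X^{\rm cur}_{\partial i}G_{\partial i}^\top\big)^{-1}E_i,$$
and $X^{\rm cur}$ holds the current positions. Step $i$ lowers $K_{ij}$ by exactly $E_{ij}$ for each $j\in\partial i$ and changes no other edge.

Each step translates $p_i$ by an almost everywhere defined function of the other variables. So, for a fixed graph, the sweep is a bijection up to null sets and preserves Lebesgue measure. It multiplies the Gaussian density by $e^{\ell(E)}$, where
$$\ell(E)=\sum_i\big(p_i^\top\Delta_i-\tfrac12\Delta_i^\top\Delta_i\big).$$

**Stability** On $\Omega_0$, we have $\|G_{\partial i}\|\le2\sqrt D$ and $\|X_{\partial i}G_{\partial i}^\top-DI\|\le D/4$. Earlier moves of length at most $\frac18\sqrt{D/s}$ alter the latter matrix by at most $D/4$. Induction along the sweep gives
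$$\max_i|E_i|\le\frac D{32\sqrt s}\quad\Longrightarrow\quad|\Delta_i|\le\frac{4|E_i|}{\sqrt D}\ \text{ for all }i.\tag{5}$$
The argument also applies to complex $E$. In particular, $\ell$ is holomorphic on $\|E\|_\infty=\max_{ij}|E_{ij}|\le1$.

**The linear term** Define $c_i=(G_{\partial i}X_{\partial i}^\top)^{-1}G_{\partial i}p_i$, using the original positions. On $\Omega_0$, $|c_i|\le2$. The vector $p_i-\sum_jc_{ij}x_j$ is orthogonal to every $g_l$ with $l\in\partial i$, and hence to $\Delta_i$. Also $x_j^\top\Delta_i=E_{ij}+\mathbf 1[j\prec i]\Delta_j^\top\Delta_i$. With $c_{ij}=0$ off the graph, we obtain
$$\ell(E)=\sum_{ij}c_{ij}E_{ij}+q(E),\qquad q(E)=\sum_{j\prec i}c_{ij}\Delta_i^\top\Delta_j-\frac12\sum_i\Delta_i^\top\Delta_i.\tag{6}$$

**An exponential inequality** Let $E$ be a deterministic real $N\times N$ array. Call it *admissible* if all its nonzero rows turn out to be light. In that case, define $\ell(E)$ by restricting $E$ to the realized graph. We claim that
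$$\mathbb E\big[e^{\ell(E)};\ E\text{ admissible}\big]\le1.$$
Indeed, by (†), the sweep for a graph $\mathcal G$ maps the event that $K$ produces $\mathcal G$ into the event that $K+E+E^\top$ produces $\mathcal G$. These target events are disjoint, and the expectation is the total probability of the images.

Consequently, for any fixed finite family $\mathcal A$ of arrays, outside a negligible event,
$$\ell(E)\le\log|\mathcal A|+L^2\quad\text{for every admissible }E\in\mathcal A.\tag{7}$$

**Lemma 3 (Quadratic cost of a sweep).** *Outside a negligible event, $|q(E)|\le C\tau\|E\|_\infty^2$ for all complex $E$ with $\|E\|_\infty\le1$.*

*Proof.* For each power of two $d\le s$, let $V_d$ contain the light vertices with degree in $[d,2d)$. Put
$$\Gamma_d=\max_{u_i,v_j\in\{\pm1\}}\sum_{i\in V_d}\sum_{j\prec i}c_{ij}u_iv_j.$$
For maximizing signs, consider the array
$$E_{ij}=\sqrt{D/d}\;u_iv_j\mathbf 1[i\in V_d,\ j\prec i].$$
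It involves only vertices of degree at least $d$. It is therefore specified by an ordered list of at most $2T/d$ vertices, with their signs and membership in $V_d$. So it belongs to a fixed family with $\log|\mathcal A|\le CTL/d$.

Since $|E_i|\le\sqrt{2D}$, (5) gives $|\Delta_i|\le4\sqrt2$, and $\Delta_i=0$ outside $V_d$. By (6), (7), and Grothendieck's theorem,
$$CTL/d\ge\ell(E)\ge\big(\sqrt{D/d}-64\big)\Gamma_d-32T/d.$$
As $D/d\ge L^4$, this yields $\Gamma_d\le CTL/\sqrt{dD}$.

For general $E$ with $\|E\|_\infty\le1$, (5) gives $|\Delta_i|\le4\sqrt{|\partial i|/D}\,\|E\|_\infty$. Applying Grothendieck's theorem to each of the $O(L)$ degree classes,
$$|q(E)|\le C\|E\|_\infty^2\Big(\sum_d\Gamma_d\frac{\sqrt{ds}}D+\tau\Big)\le C\tau\|E\|_\infty^2\big(L^2\sqrt{s/D}+1\big).$$
The last factor is at most $2$. $\square$

### D.3 Shifting the hidden direction

Let $\tilde y_i=y_i\mathbf 1[i\text{ light}]$. For $v\in\mathbb R^D$, replacing each $z_i$ by $z_i+\tilde y_iv$ raises $K_{ij}$ by $E_{ij}(v)+E_{ji}(v)$, where
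$$E_{ij}(v)=\tilde y_i\,v^\top\Lambda z_j+\tfrac12\tilde y_i\tilde y_j\,v^\top\Lambda v.$$
Let $\Phi_v$ perform the sweep with $E(v)$ and then make this replacement. It preserves every queried answer. By (†), it maps each event $\{K\text{ produces }\mathcal G\}$ onto itself, preserving Lebesgue measure and $f$. A change of variables gives
$$F(\theta+v)=\mathbb E[fe^{h(v)}],\qquad\mathbb Ee^{h(v)}=1,\tag{8}$$
where expectations are under $\theta$ and
$$h(v)=\ell(E(v))+\sum_{i\text{ heavy}}\Big(y_iv^\top(z_i-y_i\theta)-\tfrac12y_i^2v^\top v\Big)=S^\top v+v^\top Mv+q(E(v)).$$
Here $S=\sum_iy_iS_i$, with $S_i=z_i-y_i\theta$ for heavy $i$ and $S_i=\sum_jc_{ij}\Lambda z_j$ for light $i$, and
$$M=\frac12\Big(\sum_{ij}c_{ij}\tilde y_i\tilde y_j\Big)\Lambda-\frac12\Big(\sum_{i\text{ heavy}}y_i^2\Big)I.$$
On $\Omega_0$, every $|S_i|\le C\sqrt D$. Define a norm on $\mathbb C^D$ by
$$\|v\|_*=|v|+\max_j|z_j^\top\Lambda v|.$$

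**Lemma 4 (Size of the change of measure).** *On an event $\Omega\subset\Omega_0$ with negligible complement,*

*(a) $\|M\|=\tilde O(\tau)$;*

*(b) $h$ is holomorphic and $|h(v)-S^\top v|\le\tilde O(\tau)\|v\|_*^2$ on $\|v\|_*\le1/4$;*

*(c) $\|RS\|_*=\tilde O(\sqrt{D\tau})$.*

*Proof.* The arrays $\pm\frac14\tilde y\tilde y^\top$ are specified by the heavy set, so they lie in a fixed family with $\log|\mathcal A|\le CTL/s$. Then (6), (7), and Lem. 3 give (a). Part (b) follows from Lem. 3, because $\|E(v)\|_\infty\le3\|v\|_*$ on the stated ball.

For (c), each coordinate vector has $\|e_k\|_*\le CL$. Apply Markov's inequality to (8) with $v=\pm e_k/\sqrt\tau$. Outside a negligible event, $h(v)\le L^2$, so (b) gives $|S^\top e_k|=\tilde O(\sqrt\tau)$. Hence $|S|=\tilde O(\sqrt{D\tau})$.

Next, fix $j$ and put $u=R\Lambda z_j/\sqrt D$. By item 2 of $\Omega_0$, $\|u\|_*\le CL$. Repeat the construction while shifting the means of all vertices except $j$. This replaces $S$ by $S-y_jS_j$, and the proofs of (a) and (b) are unchanged. The map now leaves $z_j$ fixed, so (8) holds conditionally on $z_j$, and we may take $v=\pm u/\sqrt\tau$. This gives $|u^\top(S-y_jS_j)|=\tilde O(\sqrt\tau)$.

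Since $|S_j|\le C\sqrt D\le C\sqrt\tau$, we get $|z_j^\top\Lambda RS|=\tilde O(\sqrt{D\tau})$. A union bound over $j$ proves (c). $\square$

### D.4 Discarding the exceptional event

On $\Omega_0$, (5) shows that $|h(v)|\le1$ for complex $|v|\le n^{-10}$. For real $v$ in this ball, we claim that $\mathbb E[e^{h(v)};\Omega^c]$ is negligible. This is immediate on $\Omega_0\setminus\Omega$.

For the rest, suppose the image of a point under $\Phi_v$ lies in $\Omega_0'$. Undo the sweep in reverse order. The induction behind (5) shows that each vector moves by at most $n^{-9}$, so the original point lies in $\Omega_0$. Thus $\mathbb E[e^{h(v)};\Omega_0^c]\le\Pr_{\theta+v}[(\Omega_0')^c]$, which proves the claim.

Both $F(\theta+v)$ and $\mathbb E[fe^{h(v)};\Omega]$ extend holomorphically to the complex ball and are bounded there by $3$. For the former, this follows from the ordinary Gaussian likelihood ratio. Their difference is negligible at real points. By Cauchy's estimates and finite differences, so are its derivatives of order at most four at $0$. The same holds with $f$ replaced by $1$.

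Write $\mathcal D=\sum_kR_{kk}\partial_k^2$ and $U=(\mathcal De^h)(0)$. We conclude that
$$\operatorname{tr}(R\nabla^2F(\theta))=\mathbb E[fU;\Omega]+o(1),\qquad\mathbb E[(\mathcal D^2e^h)(0);\Omega]=o(1).\tag{9}$$

### D.5 Concluding the proof

Let $H=\nabla^2h(0)$. Since $h(0)=0$ and $\nabla h(0)=S$, differentiation gives
$$\begin{aligned}(\mathcal D^2e^h)(0)=U^2&+4H[RS,RS]+4\sum_kR_{kk}\nabla^3h(0)[e_k,e_k,RS]\\&+\sum_{k,l}R_{kk}R_{ll}\nabla^4h(0)[e_k,e_k,e_l,e_l]+2\operatorname{tr}(RHRH).\end{aligned}\tag{10}$$
We show that each term after $U^2$ is $\tilde O(D\tau^2)$ on $\Omega$.

By Lem. 4(b) and Cauchy's estimates, the derivatives of $h$ of orders two to four are multilinear forms of norm $\tilde O(\tau)$ with respect to $\|\cdot\|_*$. By Lem. 4(c), the first three terms after $U^2$ are therefore
$$\tilde O(D\tau^2),\qquad\tilde O\big((D\tau)^{3/2}\big),\qquad\tilde O(D^2\tau).$$
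All are $\tilde O(D\tau^2)$ because $D\le\tau$.

For the last term, let $Q$ be the Hessian at $0$ of $t\mapsto q((\tilde y_it_j)_{ij})$. Since $q$ vanishes to second order,
$$H=2M+\sum_{j,l}Q_{jl}\Lambda z_jz_l^\top\Lambda.$$
Lem. 3 and polarization give $|t^\top Qt'|\le C\tau\|t\|_\infty\|t'\|_\infty$. By Grothendieck's theorem and Lem. 4(a), there are a probability vector $\nu$ and a number $\tau'=\tilde O(\tau)$ with
$$-\tau'\Xi\preceq H\preceq\tau'\Xi,\qquad\Xi=I+\sum_j\nu_j\Lambda z_jz_j^\top\Lambda.$$
It follows that
$$\begin{aligned}|\operatorname{tr}(RHRH)|&\le\tau'^2\|\Xi^{1/2}R\,\Xi^{1/2}\|_F^2\\&=\tau'^2\Big(\operatorname{tr}R^2+2\sum_j\nu_j|R\Lambda z_j|^2+\sum_{j,l}\nu_j\nu_l(z_j^\top\Lambda R\Lambda z_l)^2\Big).\end{aligned}$$
On $\Omega_0$, this is $\tilde O(D\tau^2)$.

Taking expectations in (10) and using (9) gives $\mathbb E[U^2;\Omega]=\tilde O(D\tau^2)$. By (9) and Cauchy–Schwarz,
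$$|\operatorname{tr}(R\nabla^2F(\theta))|=\tilde O(\sqrt D\,\tau)=\tilde O(T/\sqrt D).\qquad\square$$
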